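# The Stochastic Frank-Wolfe Algorithm Computes Wachspress Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Frank-Wolfe iterate comes with a decomposition into extreme points and with a duality gap. We determine the limits of both for the stochastic Frank-Wolfe algorithm with averaged gradients and an interior optimum. Suppose that the gradient covariance is proportional to the Hessian, as it is for a well-specified likelihood, and that the step sizes decay slightly faster than $1/t$. Then, on every convex body in $\mathbb R^n$, the weights of the extreme points converge almost surely to the Wachspress coordinates of the optimum. The rescaled gap converges in law to a chi-squared variable with $2n$ degrees of freedom, and the iterate fluctuates around the central path of the universal barrier. The proportionality condition is necessary. For the usual step sizes $K/t$, we find the exact mean of the gap and show that the same laws are approached at high noise, with a dimension-free error bound in the Gaussian case.

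## 1 Introduction

Consider the problem

$$\min_{\theta\in\mathcal C} f(\theta),\qquad f(\theta)=\mathbb E[f(\theta;\omega)], \tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is compact and convex with nonempty interior. We observe i.i.d. losses $f_t=f(\cdot\,;\omega_t)$ and write $F_t=t^{-1}\sum_{s\le t}f_s$. Lafond, Wai and Moulines (2015) study a stochastic Frank-Wolfe (sFW) algorithm, which in their online examples uses $\nabla F_t$ as the gradient estimate. They prove that the excess risk in these examples is $\mathcal O(\log t/t)$ if $f$ is strongly convex and its minimizer $\theta^\star$ is interior. We state the algorithm together with the measure $\alpha_t$ that records the weight of each atom.

**Algorithm 1** (sFW with its weights). Choose $\theta_1\in\mathcal C$ and set $\alpha_1=\delta_{\theta_1}$. For $t=1,2,\dots$:

1. Find an extreme point $a_t\in\arg\min_{a\in\mathcal C}\langle a,\nabla F_t(\theta_t)\rangle$.
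2. Record the duality gap $g_t=\langle\nabla F_t(\theta_t),\theta_t-a_t\rangle$ of the empirical problem.
3. Set $\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_ta_t$ and $\alpha_{t+1}=(1-\gamma_t)\alpha_t+\gamma_t\delta_{a_t}$.

Ties may be broken by any measurable function of $\omega_1,\dots,\omega_t$.

The barycenter of $\alpha_t$ is $\theta_t$. Unless $\mathcal C$ is a simplex, an interior point is the barycenter of infinitely many measures on the extreme points. *Which of these decompositions does the algorithm select?*

The answer comes from the theory of finite elements. Define

$$U(x):=\max_{a\in\mathcal C}\langle x,a-\theta^\star\rangle .$$

Let $\mathsf a(x)$ be a Borel choice of maximizer. The maximizer is unique for almost every $x$. The set $\{U\le1\}$ is the polar body $(\mathcal C-\theta^\star)^\circ$, and the *Wachspress measure* of $\theta^\star$ is

$$W:=\text{the law of }\mathsf a(Z),\qquad Z\text{ uniform on }(\mathcal C-\theta^\star)^\circ. \tag{2}$$

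For a polytope, $W$ gives each vertex the relative volume of the pyramid over the dual facet. These numbers are the rational barycentric coordinates of Wachspress (1975) and Warren (1996), in the form found by Ju et al. (2005). Warren et al. (2007) treat smooth bodies.

**Organization.** Section 2 states the limit theorems and proves the main one. Section 3 applies them to sparse learning and to matrix problems. The remaining proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|v\|_H^2=\langle v,Hv\rangle$, $\Rightarrow$ for weak convergence, and $\pi\phi=\int\phi\,d\pi$. The $\sigma$-field $\mathcal F_t$ is generated by $\omega_1,\dots,\omega_t$. The *universal barrier* of $\mathcal C$ is $\Phi(\theta)=\log\operatorname{vol}(\mathcal C-\theta)^\circ$ (Nesterov and Nemirovskii, 1994).

### 1.1 Contributions & Related Works

Our starting point is that the rescaled gradient of sFW performs Langevin dynamics in the potential $U$, driven by the noise in the data. The Hessian of $f$ acts as the mobility matrix, and the gradient covariance as the diffusion matrix. Fisher's information identity makes the two proportional, so the equilibrium has density proportional to $e^{-U}$ and no longer depends on the statistical model. The limits of the weights, of the gap and of the optimization error all follow from this equilibrium.

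Earlier analyses of the algorithm give upper bounds (Hazan and Kale, 2012; Lafond et al., 2015, 2016). For the gap, they yield $t^{-1/2}$ up to logarithms. We show that at an interior optimum, with the step sizes of Lafond et al. (2015), the true order is $1/t$, and we find the constant. For variants that draw a fresh batch at each step, Law et al. (2022) prove exponential concentration, and Yu et al. (2024) prove a central limit theorem for objective values. We know of no earlier limit law for the atoms or the gap of a stochastic Frank-Wolfe method.

Without noise, and for a quadratic loss with $\gamma_t=1/t$, Algorithm 1 is the herding procedure of Welling (2009), as shown by Bach et al. (2012). Those papers view the rescaled gradient as a subgradient iteration on $U$, and we borrow this change of variables. They compare the selected measure with the one of maximum entropy. In our setting the limit is in general different from that one (Section 3.3).

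The limiting diffusion is known. For piecewise linear $U$ it was studied by Chatterjee and Pal (2011), who note that its equilibrium factors into a Gamma law and a cone measure. Our contribution is to show that sFW converges to this equilibrium, on every convex body and despite the discontinuity of the linear oracle, and to identify exactly when it does so. We also use the drift method of Hajek (1982), a monotonicity estimate that is standard for multivalued equations (Cépa, 1998), and the entropy argument of Durmus et al. (2019). The integral formula for $\Phi$ goes back to Güler (1996). Abernethy and Hazan (2016) relate a different algorithm, simulated annealing, to the central path of the entropic barrier.

## 2 Main Results

We make the following assumptions.

**H1.** *The losses are $C^2$ on a fixed open convex neighborhood of $\mathcal C$, with $\|\nabla^2f_t\|\le L$. Their mean $f$ is finite and convex. For some $\lambda_0>0$ and $\theta\in\mathcal C$, $\mathbb E\exp(\lambda_0|\nabla f_1(\theta)|)<\infty$.*

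**H2.** *The function $f$ has a minimizer $\theta^\star$ in the interior of $\mathcal C$. The matrices $H=\nabla^2f(\theta^\star)$ and $\Sigma=\operatorname{Cov}\nabla f_1(\theta^\star)$ are positive definite.*

**H3.** *We have $\gamma_t\in(0,1]$ and $\sum_t\gamma_t=\infty$. The numbers $K_t=t\gamma_t$ satisfy $K_t\to K\in[0,\infty)$ and $K_{t+1}/K_t=1+o(1/t)$.*

The usual rule $\gamma_t=K/(t+K-1)$ satisfies H3. So does $\gamma_t=1/(t\sqrt{1+\log t})$, with $K=0$. Define

$$\tau:=\frac{\operatorname{tr}(H^{-1}\Sigma)}{n},\qquad \mu_t:=\frac{\tau}{2t^2\gamma_t}.$$

**H4.** *The information identity $\Sigma=\tau H$ holds.*

For the negative log-likelihood of a regular, well-specified model, H4 holds with $\tau=1$.

**Theorem 1.** *Assume H1–H4 with $K=0$.*

*(i) Almost surely, $\alpha_t\Rightarrow W$.*

*(ii) The estimation error, the gap and the atom are asymptotically independent:*

$$\Big(\sqrt t(\theta_t-\theta^\star),\ \frac{2g_t}{\mu_t},\ a_t\Big)\Rightarrow\mathcal N(0,\tau H^{-1})\otimes\chi^2_{2n}\otimes W .$$

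*(iii) Let $\theta_t^{\rm erm}$ minimize $F_t$ on $\mathcal C$, and let $\theta_t^{\rm cp}$ minimize $F_t+\mu_t\Phi$. If $X$ has density proportional to $e^{-U}$, then $\mathbb EX=\nabla\Phi(\theta^\star)$ and*

$$\frac{\theta_t-\theta_t^{\rm erm}}{\mu_t}\Rightarrow-H^{-1}X,\qquad \frac{\theta_t-\theta_t^{\rm cp}}{\mu_t}\Rightarrow-H^{-1}(X-\mathbb EX).$$

Part (ii) resembles Wilks' theorem, since the limit of $2g_t/\mu_t$ depends only on the dimension. Part (iii) says that sFW is centered on the central path with parameter $\mu_t$. Its gap is of size $n\mu_t$, as in an interior-point method.

The next theorem treats the usual step sizes. The distance to the laws above is then governed by $K^2/\tau$.

**Theorem 2.** *Assume H1–H3 with $K>0$.*

*(i) Almost surely, $N^{-1}\sum_{t\le N}a_t\to\theta^\star$ and*

$$\frac1N\sum_{t\le N}\Big(t\,g_t-\frac K2\|a_t-\theta^\star\|_H^2\Big)\to\frac{\operatorname{tr}(H^{-1}\Sigma)}{2K}.$$

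*(ii) Suppose that $\nabla f_1(\theta^\star)$ has an almost everywhere positive density. There is a law $Q$, independent of $\theta_1$ and of the tie-breaking rule, such that*

$$\big(\sqrt t(\theta_t-\theta^\star),\ 2g_t/\mu_t,\ a_t\big)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})\otimes Q.$$

*Almost surely, $\alpha_t$ converges weakly to the second marginal of $Q$.*

*(iii) If H4 holds and $\nabla f_1(\theta^\star)$ is Gaussian, then*

$$\mathrm{KL}\big(Q\,\big|\,\chi^2_{2n}\otimes W\big)\le\frac{K^2}{\tau}\max_{a\in\mathcal C}\|a-\theta^\star\|_H^2 .$$

*(iv) Assume H4, with no density condition. Let $\varphi$ be bounded and Lipschitz, and let $\varepsilon>0$. There is $\kappa_0>0$, depending only on $\varphi,\varepsilon,\mathcal C,\theta^\star,H$ and the law of $\nabla f_1(\theta^\star)/\sqrt\tau$, such that $K^2/\tau\le\kappa_0$ implies*

$$\limsup_N\Big|\frac1N\sum_{t\le N}\varphi(2g_t/\mu_t,a_t)-(\chi^2_{2n}\otimes W)\varphi\Big|\le\varepsilon\quad\text{a.s.}$$

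*If $\varphi$ depends only on the atom, then also $\limsup_t|\alpha_t\varphi-W\varphi|\le(1+2K)\varepsilon$ a.s.*

**Theorem 3.** *Assume H1–H3 with $K=0$, and suppose that H4 fails. There are parallelepipeds $\mathcal C',\mathcal C''\subset\mathcal C$ centered at $\theta^\star$ with the following properties. On $\mathcal C'$, the limit law of $g_t/\mu_t$ is not that of a multiple of $\chi^2_{2n}$. On $\mathcal C''$, the limit of $\alpha_t$ is not the Wachspress measure.*

**Remark 1.** These results are asymptotic, and we prove no rate of convergence to the limit laws. When $K=0$, early weights are discounted more slowly than any power of $t$, so the convergence in Theorem 1(i) can be slow.

**Proof of Theorem 1 and of Theorem 2(i)–(ii).** The algorithm and the statements are equivariant under affine changes of variables, so we assume $\theta^\star=0$ and $H=I$. Let $\rho$ be the diameter of $\mathcal C$, and let $\delta>0$ be the distance from $0$ to its boundary. Then $U(x)\ge\delta|x|$, and $\partial U(x)$ is the set of maximizers of $\langle x,\cdot\rangle$ on $\mathcal C$. Set

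$$x_t=-\frac{\nabla F_t(\theta_t)}{\mu_t},\qquad \xi_t=-\frac{\nabla f_t(0)}{\sqrt\tau},\qquad\eta_t=\frac{2K_t^2}{\tau},\qquad\eta=\frac{2K^2}{\tau}.$$

Thus $a_t\in\partial U(x_t)$. The $\xi_t$ are i.i.d. and centered, with an exponential moment and with covariance $S=\Sigma/\tau$ of trace $n$. Assumption H4 means that $S=I$. By H3, $K_t=t^{o(1)}$.

**The Langevin recursion.**

**Lemma 1.** *Almost surely, $|\theta_t|=\mathcal O(t^{-1/3})$. Moreover,*

$$x_{t+1}=x_t-\eta_t(a_t+r_t)+\sqrt{2\eta_t}\,\zeta_{t+1}, \tag{3}$$

*where $r_t$ is $\mathcal F_t$-measurable and $\mathbb E[\zeta_{t+1}|\mathcal F_t]=0$. There are $\mathcal F_t$-measurable variables $e_t$, tending to $0$ almost surely, such that*

$$|r_t|\le e_t,\qquad|\zeta_{t+1}-\xi_{t+1}|\le e_t(1+|\xi_{t+1}|). \tag{4}$$

*Proof.* By the uniform law of large numbers, $\nabla^2F_t\to\nabla^2f$ uniformly on $\mathcal C$ almost surely. Also $\nabla F_t(0)=o(t^{-1/3})$ almost surely. Hence $\epsilon_t=\nabla F_t(\theta_t)-\nabla f(\theta_t)$ satisfies $|\epsilon_t|\le o(t^{-1/3})+o(1)|\theta_t|$.

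By convexity and H2, there is $c>0$ with $f(\theta)-f(0)\ge c^2|\theta|^2$ on $\mathcal C$. Put $v_t=\sqrt{f(\theta_t)-f(0)}$. Since $\langle\nabla f(\theta_t),\theta_t\rangle\ge v_t^2$, we have $|\nabla f(\theta_t)|\ge cv_t$. As in Lafond et al. (2015),

$$\langle\nabla f(\theta_t),a_t-\theta_t\rangle\le\min_{a\in\mathcal C}\langle\nabla f(\theta_t),a-\theta_t\rangle+\rho|\epsilon_t|\le-\delta cv_t+\rho|\epsilon_t|.$$

With $c_1=\delta c/2$, smoothness and $\gamma_t=\mathcal O(1/t)$ give, for large $t$,

$$v_{t+1}^2\le v_t^2-\gamma_t\big(c_1v_t-o(t^{-1/3})\big).$$

If $v_t\ge t^{-1/3}$, this yields $v_{t+1}\le v_t-c_1\gamma_t/4$. If $v_t<t^{-1/3}$, it yields $v_{t+1}\le2(t+1)^{-1/3}$. The second case occurs infinitely often because $\sum\gamma_t=\infty$. Since $t^{4/3}\gamma_t\to\infty$, the bound $v_t\le2t^{-1/3}$ persists once it holds at a large time. So $\theta_t$, $\nabla f(\theta_t)$ and $\nabla F_t(\theta_t)$ are all $\mathcal O(t^{-1/3})$.

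Let $\bar H_t$ be the average of $\nabla^2F_t$ over the segment $[\theta_t,\theta_{t+1}]$. Then $\bar H_t\to I$ and

$$(t+1)\nabla F_{t+1}(\theta_{t+1})=t\nabla F_t(\theta_t)+K_t\bar H_t(a_t-\theta_t)+\nabla f_{t+1}(\theta_{t+1}).$$

Multiply by $-2K_{t+1}/\tau$ and write $q_t=K_{t+1}/K_t$. This gives (3) with

$$r_t=q_t\bar H_t(a_t-\theta_t)-a_t+\frac{q_t\nabla f(\theta_{t+1})+t(q_t-1)\nabla F_t(\theta_t)}{K_t},\qquad
\zeta_{t+1}=\frac{q_t}{\sqrt\tau}(\nabla f-\nabla f_{t+1})(\theta_{t+1}).$$

The point $\theta_{t+1}$ is $\mathcal F_t$-measurable, and $r_t\to0$ because $t^{-1/3}=o(K_t)$. Finally, $|\zeta_{t+1}-\xi_{t+1}|\le|q_t-1||\xi_{t+1}|+2Lq_t|\theta_{t+1}|/\sqrt\tau$. □

**Stability.**

**Lemma 2.** *The sequence $(x_t)$ is tight. Almost surely, $|x_t|=\mathcal O(\log t)$ and*

$$\frac1N\sum_{t\le N}\Big(U(x_t)-\frac\eta2|a_t|^2\Big)\to n. \tag{5}$$

*Proof.* Let $V(x)=\exp\sqrt{1+\lambda^2|x|^2}$. We have $\|\nabla^2V\|\le2\lambda^2V$ and $V(x+d)\le V(x)e^{\lambda|d|}$, so

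$$V(x+d)\le V(x)\Big(1+\frac{\lambda^2\langle x,d\rangle}{\sqrt{1+\lambda^2|x|^2}}+\lambda^2|d|^2e^{\lambda|d|}\Big).$$

Take $d=x_{t+1}-x_t$ on the event $\{e_t\le\delta/2\}$. There $\langle x_t,\mathbb E[d|\mathcal F_t]\rangle\le-\eta_t\delta|x_t|/2$ and $|d|\le c_2\sqrt{\eta_t}(1+|\xi_{t+1}|)$. For all small $\lambda$, it follows that $\mathbb E[|d|^2e^{\lambda|d|}|\mathcal F_t]\le c_3\eta_t$, with $c_3$ independent of $\lambda$.

The conditional mean of the bracket is thus at most $1+c_3\lambda^2\eta_t$. When $|x_t|\ge1/\lambda$, it is at most $1-\eta_t(\lambda\delta/3-c_3\lambda^2)$. Fixing $\lambda$ small, we obtain $\kappa_1,\kappa_2>0$ with $\kappa_1\eta_t\le1$ and

$$\mathbb E[V(x_{t+1})|\mathcal F_t]\le(1-\kappa_1\eta_t)V(x_t)+\kappa_2\eta_t\quad\text{on }\{e_t\le\delta/2\}. \tag{6}$$

Let $A_{j,t}$ be the event that $|x_j|\le j^2$ and $e_u\le\delta/2$ for $j\le u<t$. By (6) and induction, $\sup_{t\ge j}\mathbb E[V(x_t)\mathbf 1_{A_{j,t}}]<\infty$. Since $|x_j|=\mathcal O(j)$ and $e_u\to0$, we have $\mathbb P(A_{j,\infty})\to1$. Markov's inequality gives tightness, and the Borel–Cantelli lemma gives the logarithmic bound.

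For (5), put $y_t=x_t-\eta_t(a_t+r_t)$ and expand the square in (3):

$$\frac{|x_{t+1}|^2-|x_t|^2}{2\eta_t}=-U(x_t)-\langle x_t,r_t\rangle+\frac{\eta_t}2|a_t+r_t|^2+|\zeta_{t+1}|^2+\sqrt{\frac2{\eta_t}}\langle y_t,\zeta_{t+1}\rangle .$$

Average over $t\le N$. The left side tends to $0$ by summation by parts, since $|\eta_{t+1}^{-1}-\eta_t^{-1}|\le t^{-1+o(1)}$. The last term is a martingale difference with conditional variance at most $t^{o(1)}$, so its average tends to $0$. By (4), the average of $|\zeta_{t+1}|^2$ tends to $\operatorname{tr}S=n$. Since $|\langle x_t,r_t\rangle|\le e_tU(x_t)/\delta$, the averages of $U(x_t)$ are bounded, and (5) follows. □

Lemmas 1 and 2 imply that, almost surely,

$$g_t/\mu_t=U(x_t)-\langle x_t,\theta_t\rangle=U(x_t)+o(1). \tag{7}$$

Let $K>0$. Summing (3) gives $\sum_{t\le N}a_t=o(N)$. Since $t\mu_t\to\tau/(2K)$, equations (5) and (7) give the rest of Theorem 2(i).

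**The limit process.** From now on, assume either that $\eta=0$ or that $\xi_1$ has an almost everywhere positive density. Let $B$ be a Brownian motion with covariance $S$, and consider

$$dX_u=-\mathsf a(X_u)\,du+\sqrt2\,dB_u\quad\text{if }\eta=0, \tag{8}$$

$$X_{i+1}=X_i-\eta\,\mathsf a(X_i)+\sqrt{2\eta}\,\xi_{i+1}\quad\text{if }\eta>0. \tag{9}$$

Equation (8) has a weak solution by Girsanov's theorem. Pathwise uniqueness holds because $\mathsf a$ is monotone, so the solution is strong. Let $P$ be the time-one kernel of (8) or (9). Each $P(x,\cdot)$ is absolutely continuous.

**Lemma 3.** *The process has a unique invariant law $\pi_\eta$, which is absolutely continuous. For small $\lambda$, we have $\pi_\eta V<\infty$ and $\|P^m(x,\cdot)-\pi_\eta\|_{\rm TV}\le Ce^{-cm}V(x)$ for some $C,c>0$. If $S=I$, then $\pi_0$ has density proportional to $e^{-U}$.*

*Proof.* By Harris' theorem (see Hairer et al., 2011), the first two sentences follow from two conditions:

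- $PV\le\beta V+C$ for some $\beta<1$;
- $\sup_{|x|,|y|\le R}\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}<1$ for every $R$.

The first is the computation leading to (6), with Itô's formula in the case of (8). For (9), the second holds because the total variation distance between $\xi_1$ and $\xi_1+v$ is continuous in $v$ and less than $1$.

For (8), the process $X_u-(1-u)x$ starts at $0$, has bounded drift, and equals $X_1$ at time $1$. Girsanov's theorem and the Cauchy–Schwarz inequality give $\mathcal N(0,2S)(A)^2\le C_RP(x,A)$ for all $|x|\le R$ and Borel sets $A$. One of $A$ and $A^c$ has Gaussian measure at least $1/2$, so the supremum is at most $1-1/(4C_R)$.

Finally, let $S=I$ and $\eta=0$, and let $U_k$ be smooth mollifications of $U$ that converge uniformly. The Langevin diffusion $X^k$ for $U_k$ has invariant density proportional to $e^{-U_k}$. Start $X^k$ in this law, and run $X$ from the same point with the same Brownian motion. Convexity gives

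$$\langle X-X^k,\mathsf a(X)-\nabla U_k(X^k)\rangle\ge-2\|U-U_k\|_\infty.$$

Hence $|X_u-X^k_u|^2\le4u\|U-U_k\|_\infty$. The initial laws converge in total variation to the normalization of $e^{-U}$, which is therefore invariant. □

Let $\Pi_\eta$ be the law of $(X,\mathsf a(X))$ for $X\sim\pi_\eta$. By absolute continuity, it does not depend on the selection $\mathsf a$. The next lemma shows that small perturbations do not affect this limit, although $\mathsf a$ is discontinuous.

**Lemma 4.** *For each $R$ there is a function $\Delta_R(T)$, tending to $0$ as $T\to\infty$, with the following property. Fix $T>0$ and consider a sequence of processes $(z_i,b_i)_{0\le i\le m}$, whose index we suppress, such that*

$$z_{i+1}=z_i-\nu b_i+\sqrt{2\nu}\,\xi_{i+1}+d_{i+1},\qquad b_i\in\partial U(z_i),\qquad m=\lceil T/\nu\rceil. \tag{10}$$

*Suppose that $\nu>0$ and $(z_0,b_0)$ are deterministic, with $|z_0|\le R$. Suppose also that, along the sequence, $\nu\to\eta$ and $\max_{i\le m}|d_1+\dots+d_i|\to0$ in probability. Then, for every continuous $\phi$ with $|\phi|\le1$,*

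$$\limsup|\mathbb E\phi(z_m,b_m)-\Pi_\eta\phi|\le\Delta_R(T).$$

*Proof.* The graph of $\partial U$ is closed, its values lie in $\mathcal C$, and it is single-valued almost everywhere. Hence, if $z\Rightarrow Z$ with $Z$ absolutely continuous and $b\in\partial U(z)$, then

$$(z,b)\Rightarrow(Z,\mathsf a(Z)). \tag{11}$$

This holds jointly with any variables that converge jointly with $z$. Since we are bounding a limit superior, we may pass to subsequences.

Let $\eta>0$. We may assume that $m$ is constant and that $z_0-\nu b_0\to v$, where $m\ge T/\eta$ and $|v|\le R+\eta\rho$. By (11) and induction, $(z_m,b_m)\Rightarrow(X_m,\mathsf a(X_m))$, where $X$ follows (9) from $X_1=v+\sqrt{2\eta}\,\xi_1$. The mean of $V(X_1)$ is bounded in terms of $R$, so Lemma 3 applies.

Let $\eta=0$, and assume that $z_0\to y$. For $u\le m\nu$, put $z(u)=z_{\lfloor u/\nu\rfloor}$, $b(u)=b_{\lfloor u/\nu\rfloor}$ and $M(u)=z(u)-y+\int_0^ub$. Up to an error that is uniformly small in probability, $M(u)$ equals $\sqrt{2\nu}\sum_{i\le u/\nu}\xi_i$. By Donsker's theorem, we can enlarge the probability spaces so that $D=M-\sqrt2B$ satisfies $\|D\|_\infty\to0$ in probability.

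Let $X$ solve (8) from $y$, and put $\Lambda(u)=\int_0^u(\mathsf a(X)-b)$. Then $z-X=\Lambda+D$. By monotonicity of $\partial U$, for almost every $u$,

$$\frac d{du}|\Lambda|^2=2\langle z-X-D,\ \mathsf a(X)-b\rangle\le2\rho\|D\|_\infty .$$

Thus $\|z-X\|_\infty\to0$ in probability, and $z_m\Rightarrow X_T$. We conclude by (11) and Lemma 3. □

**Loss of memory.** Fix $R$, $T$ and $\phi$ as in Lemma 4, and put $s(t)=t-\lceil T/\eta_t\rceil$ for large $t$. We claim that, almost surely,

$$\limsup_t\ \mathbf 1_{\{|x_{s(t)}|\le R\}}\big|\mathbb E[\phi(x_t,a_t)|\mathcal F_{s(t)}]-\Pi_\eta\phi\big|\le\Delta_R(T). \tag{12}$$

Freeze $\omega_1,\dots,\omega_{s(t)}$. By (3), the process $z_i=x_{s(t)+i}$ has the form (10) with $\nu=\eta_t$ and

$$d_{i+1}=\big[(\eta_t-\eta_u)a_u-\eta_ur_u\big]+\big[\sqrt{2\eta_u}\,\zeta_{u+1}-\sqrt{2\eta_t}\,\xi_{u+1}\big],\qquad u=s(t)+i.$$

The window has length $\mathcal O(1/\eta_t)=t^{o(1)}$, so $\eta_u/\eta_t\to1$ uniformly on it. The sequence $\mathbb E[1\wedge\sup_{u\ge s}e_u|\mathcal F_s]$ is a nonnegative supermartingale whose mean tends to $0$, so it tends to $0$ almost surely. Hence, for almost every frozen sequence, $\sup_{u\ge s(t)}e_u\to0$ in conditional probability.

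It follows that the partial sums of the first bracket tend to $0$ in conditional probability. The second bracket is a martingale difference. Stop its sum at the first $u$ with $e_u>\varepsilon$. By (4), the stopped sum has variance $\mathcal O(\varepsilon^2)+o(1)$. Since $\varepsilon$ is arbitrary, Doob's inequality shows that these partial sums also tend to $0$. Lemma 4 now gives (12).

**Convergence in law.** We have

$$-\mu_tx_t=\nabla F_t(\theta_t)=\nabla F_t(0)+(I+o(1))\theta_t, \tag{13}$$

and $\sqrt t\mu_tx_t\to0$. Hence $\sqrt t\,\theta_t=G_t+o_{\mathbb P}(1)$, where $G_t=\sqrt{\tau/t}\sum_{u\le s(t)}\xi_u$ is $\mathcal F_{s(t)}$-measurable and converges in law to $\mathcal N(0,\Sigma)$. For Lipschitz $\psi$ with $|\psi|\le1$, conditioning on $\mathcal F_{s(t)}$ and using (12) gives

$$\limsup_t\big|\mathbb E[\psi(\sqrt t\theta_t)\phi(x_t,a_t)]-\mathcal N(0,\Sigma)\psi\cdot\Pi_\eta\phi\big|\le\Delta_R(T)+2\sup_s\mathbb P(|x_s|>R).$$

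Letting $T\to\infty$ and then $R\to\infty$, we get

$$(\sqrt t\,\theta_t,\ x_t,\ a_t)\Rightarrow\mathcal N(0,\Sigma)\otimes\Pi_\eta. \tag{14}$$

**Convergence of the weights.** The variables $Z_t=\phi(x_t,a_t)-\mathbb E[\phi(x_t,a_t)|\mathcal F_{s(t)}]$ are bounded, and $\mathbb E[Z_tZ_{t'}]=0$ when $t\le s(t')$. So $\mathbb E(\sum_{t\le N}Z_t)^2\le N^{1+o(1)}$. Their averages tend to $0$ almost surely along the squares, and hence along all integers.

The increments of $t-T/\eta_t$ tend to $1$, so $s(t)$ eventually takes each value at most twice. By (5), the set of $t$ with $|x_{s(t)}|>R$ has upper density at most $(2n+\eta\rho^2)/(\delta R)$. With (12), this gives

$$\limsup_N\Big|\frac1N\sum_{t\le N}\phi(x_t,a_t)-\Pi_\eta\phi\Big|\le\Delta_R(T)+\frac{4n+2\eta\rho^2}{\delta R}\quad\text{a.s.} \tag{15}$$

The left side is therefore zero.

To pass from averages to weights, take $\psi$ continuous on $\mathcal C$ and $\ell\in\mathbb R$. Put $Y_t=\sum_{s<t}(\psi(a_s)-\ell)$ and $p_t=\alpha_t\psi-\ell-\gamma_tY_t$. Then

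$$p_{t+1}=(1-\gamma_t)p_t+\gamma_t\big[(1-\gamma_{t+1}/\gamma_t)Y_{t+1}-\gamma_tY_t\big].$$

By H3, $1-\gamma_{t+1}/\gamma_t=(1+o(1))/t$ and $\sum\gamma_t=\infty$. So $\limsup|p_t|\le(1+K)\limsup|Y_t|/t$, and

$$\limsup_t|\alpha_t\psi-\ell|\le(1+2K)\limsup_t|Y_t|/t. \tag{16}$$

Apply (15) and (16) to a countable dense family of functions $\psi$. Almost surely, $\alpha_t$ converges weakly to the second marginal of $\Pi_\eta$. Together with (7) and (14), this proves Theorem 2(ii), where $Q$ is the law of $(2U(X),\mathsf a(X))$ under $\pi_\eta$.

**Identification of the limit.** Let $\eta=0$ and $S=I$, so that $X\sim\pi_0$ has density proportional to $e^{-U}$. For a Borel set $A\subset\mathcal C$, homogeneity and (2) give

$$\operatorname{vol}\{x:U(x)\le s,\ \mathsf a(x)\in A\}=s^n\operatorname{vol}(\mathcal C^\circ)\,W(A).$$

Hence $U(X)$ has density proportional to $s^{n-1}e^{-s}$, and it is independent of $\mathsf a(X)\sim W$. In particular $2U(X)\sim\chi^2_{2n}$. This proves Theorem 1(i) and (ii).

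The same computation at an interior point $\theta$ gives $n!\,e^{\Phi(\theta)}=\int e^{\langle x,\theta\rangle-U(x)}dx$, so $\nabla\Phi(0)=\mathbb EX$. The barrier is bounded below, and $F_t\to f$ uniformly on $\mathcal C$. Therefore $\theta_t^{\rm erm}$ and $\theta_t^{\rm cp}$ tend to $0$ almost surely. For large $t$ they satisfy $\nabla F_t(\theta_t^{\rm erm})=0$ and $\nabla F_t(\theta_t^{\rm cp})=-\mu_t\nabla\Phi(\theta_t^{\rm cp})$. Subtracting these equations from $\nabla F_t(\theta_t)=-\mu_tx_t$ gives

$$(I+o(1))(\theta_t-\theta_t^{\rm erm})=-\mu_tx_t,\qquad(I+o(1))(\theta_t-\theta_t^{\rm cp})=-\mu_t\big(x_t-\mathbb EX+o(1)\big).$$

Part (iii) now follows from (14). □

## 3 Applications

We return to two examples of Lafond et al. (2015) and add a third. The propositions are proved in Appendix A.

### 3.1 Online sparse learning

Let $Y_t=A_t\bar\theta+\sigma w_t$ and $f_t(\theta)=\frac12|Y_t-A_t\theta|^2$, and let $\mathcal C$ be the $\ell_1$ ball of radius $r$. The design is bounded. The noise $w_t$ is independent of the design and centered, with identity covariance and an exponential moment.

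If $\mathbb E[A_t^\top A_t]\succ0$ and $\|\bar\theta\|_1<r$, then H1, H2 and H4 hold with $\tau=\sigma^2$. Integrating $e^{-U}$ over the cone $\{x:\pm x_i=\|x\|_\infty\}$ gives

$$W(\{\pm r\mathbf e_i\})\ \propto\ \int_0^\infty e^{-(r\mp\bar\theta_i)s}\prod_{j\ne i}\frac{\sinh(\bar\theta_js)}{\bar\theta_j}\,ds,$$

where a factor is read as $s$ when $\bar\theta_j=0$. These weights do not depend on the design. All $2n$ of them are positive, however sparse $\bar\theta$ is. By Theorem 2(iv), the usual step sizes approach the same weights as $\sigma\to\infty$.

When the constraint is active, the dimension of the optimal face replaces $n$.

**Proposition 1.** *Assume H1 and H3 with $K>1$, and let $\mathcal C$ be a polytope. Suppose that a minimizer $\theta^\star$ lies in the relative interior of the face $\mathcal C_0=\arg\min_{a\in\mathcal C}\langle\nabla f(\theta^\star),a\rangle$, of dimension $k\ge1$. Suppose that the restrictions $H_0,\Sigma_0$ of the forms $H,\Sigma$ to the direction space of $\mathcal C_0$ are positive definite. Then Theorem 2 holds with $(\mathcal C_0,k,H_0,\Sigma_0)$ in place of $(\mathcal C,n,H,\Sigma)$, and with $\nabla f_1(\theta^\star)$ projected on that space. The algorithm and its gap still refer to all of $\mathcal C$.*

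For example, take a fixed design $A$, possibly rank deficient, and Gaussian noise. Suppose that the constraint is active with strict complementarity, and that $\theta^\star$ has $s\ge2$ nonzero entries whose columns in $A$ are independent. For $K>1$, Proposition 1 and Pinsker's inequality show that $4Kt\,g_t/\sigma^2$ has a limit law within total variation distance $\sqrt2Kr\max_j|A\mathbf e_j|/\sigma$ of $\chi^2_{2(s-1)}$. At high noise, the law of the gap thus reveals the size of the support.

### 3.2 Online matrix completion

We observe uniformly sampled entries of an $m_1\times m_2$ matrix $\bar\theta$ through a natural exponential family with bounded, positive variance. The loss is the negative log-likelihood. The set $\mathcal C$ is a trace-norm ball of radius $r$ with $\bar\theta$ in its interior. Then H4 holds with $\tau=1$, and for $K=0$,

$$4t^2\gamma_t\,g_t\Rightarrow\chi^2_{2m_1m_2}.$$

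No unknown quantity appears in this statement.

Theorem 2(i) also determines the best step-size parameter for the gap. Take Gaussian noise of variance $\sigma^2$ and half the squared error as the loss. Then $H=I/(m_1m_2)$ and $\tau=\sigma^2$. Every atom has Frobenius norm $r$, so for every $K>0$, almost surely,

$$\frac1N\sum_{t\le N}t\,g_t\to\frac{\sigma^2m_1m_2}{2K}+\frac{K(r^2-\|\bar\theta\|_F^2)}{2m_1m_2}.$$

The limit is smallest at $K^\star=\sigma m_1m_2/\sqrt{r^2-\|\bar\theta\|_F^2}$.

The experiment of Lafond et al. (2015, Section 4.2) has $m_1=m_2=100$, $\sigma=3$, $\|\bar\theta\|_F\approx100$ and $r\le1.1\sqrt{30}\,\|\bar\theta\|_F$. These values give a $K^\star$ of about $50$ or more. The limiting mean gap at $K^\star$ is less than a tenth of its value at their choice $K=2$. By (13), the limit law of $\sqrt t(\theta_t-\bar\theta)$ is the same for both choices.

### 3.3 Density matrices

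Let $\mathcal C$ be the set of real positive semidefinite $m\times m$ matrices of trace one, viewed as a convex body in its affine hull.

**Proposition 2.** *For $\theta^\star\succ0$, the measure $W$ is the law of $uu^\top$, where $u$ has density proportional to $(u^\top(\theta^\star)^{-1}u)^{-(m+2)/2}$ on the unit sphere.*

This is the real form of the Scrooge ensemble of Jozsa et al. (1994). Under the assumptions of Theorem 1, it is the decomposition into rank-one matrices that sFW selects. The decomposition of maximum entropy has instead a density proportional to $\exp(u^\top Mu)$ for a symmetric matrix $M$.

## A Additional Results

The proofs of the theorems use the normalization and notation of Section 2.

### Proof of Theorem 2(iii)

Here $\xi_1\sim\mathcal N(0,I)$, and we follow the argument of Durmus et al. (2019). Let $\mathsf d$ be the quadratic Wasserstein distance, and let $\mathcal H(p)=\int p\log p$. Their Lemma 5 concerns laws $p,p'$ with finite second moments and $\mathcal H(p')<\infty$. It states that $\tilde p=p*\mathcal N(0,2\eta I)$ satisfies

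$$2\eta\big(\mathcal H(\tilde p)-\mathcal H(p')\big)\le\mathsf d^2(p,p')-\mathsf d^2(\tilde p,p'). \tag{17}$$

Let $(X,X')$ be an optimal coupling of $\pi_\eta$ and $\pi_0$, which have exponential moments by Lemma 3. Let $p$ be the law of $X-\eta\,\mathsf a(X)$. Then $\tilde p=\pi_\eta$ by invariance. Convexity of $U$ gives

$$\mathsf d^2(p,\pi_0)\le\mathbb E|X-\eta\,\mathsf a(X)-X'|^2\le\mathsf d^2(\pi_\eta,\pi_0)-2\eta(\pi_\eta U-\pi_0U)+\eta^2\,\mathbb E|\mathsf a(X)|^2.$$

Combining this with (17) for $p'=\pi_0$, we obtain

$$\mathrm{KL}(\pi_\eta|\pi_0)=\mathcal H(\pi_\eta)-\mathcal H(\pi_0)+\pi_\eta U-\pi_0U\le\frac\eta2\,\mathbb E|\mathsf a(X)|^2 .$$

Now $\eta/2=K^2/\tau$, and relative entropy does not increase under the map $x\mapsto(2U(x),\mathsf a(x))$. □

### Proof of Theorem 2(iv)

We may assume $|\varphi|\le1$. Put $\phi(x,a)=\varphi(2U(x),a)$. Choose $R$ with $(4n+2\rho^2)/(\delta R)\le\varepsilon/2$. Then choose $T$ with $\Delta_R(T)<\varepsilon/2$, where $\Delta_R$ is the function that Lemma 4 provides for $\eta=0$.

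There is $\beta\in(0,1)$ with the following property. Every process (10) with deterministic initial data such that

$$|z_0|\le R,\qquad\nu\le\beta,\qquad\mathbb P\big(\max_i|d_1+\dots+d_i|>\beta\big)\le\beta$$

satisfies $|\mathbb E\phi(z_m,b_m)-\Pi_0\phi|\le\varepsilon/2$. Indeed, a sequence of counterexamples with $\beta\to0$ would contradict Lemma 4. The number $\beta$ depends only on $\phi$, $\varepsilon$, the normalized set and the law of $\xi_1$.

Take $\kappa_0=\beta/4$, so that $\eta_t\le\beta$ for large $t$. In the proof of (12), the estimates on the $d_i$ used no density assumption. Hence (12) holds with $\Pi_0$ and $\varepsilon/2$ in place of $\Pi_\eta$ and $\Delta_R(T)$. The derivation of (15) then gives the bound $\varepsilon$. The two claims follow from (7) and (16). □

### Proof of Theorem 3

The convergence in (14), and that of $\alpha_t$ to the second marginal of $\Pi_0$, were proved without H4. Since $S\ne I$ has trace $n$, it has two eigenvalues $\lambda_1>\lambda_2$. Consider a small cube $[-\ell,\ell]^n\subset\mathcal C$ in some orthonormal basis. Equation (8) becomes

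$$dX^i=-\ell\operatorname{sign}(X^i)\,du+\sqrt2\,dB^i .$$

For $\mathcal C'$, use an eigenbasis $(\mathbf e_i)$ of $S$. Under $\pi_0$ the coordinates are independent, with densities proportional to $e^{-\ell|x|/\lambda_i}$. So $U(X)=\ell\sum_i|X^i|$ has mean $n$ and variance $\sum_i\lambda_i^2>n$. The multiple of $\chi^2_{2n}$ with mean $n$ has variance $n$.

For $\mathcal C''$, replace $\mathbf e_1,\mathbf e_2$ by $(\mathbf e_1\pm\mathbf e_2)/\sqrt2$. For $i=1,2$ we then have $\sqrt2B^i=\sigma\beta^i$, with the same $\sigma>0$. Here $\beta^1,\beta^2$ are standard Brownian motions with correlation $\varrho=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)>0$. By symmetry, the Wachspress measure of the center of a cube is uniform on the vertices. It therefore suffices to prove that $\mathbb E_{\pi_0}[\operatorname{sign}X^1\operatorname{sign}X^2]>0$.

Start $X$ at $0$. By strong uniqueness, $\operatorname{sign}X_T^i=\Psi_T(\beta^i)$ for $i=1,2$, with the same functional $\Psi_T$. Let $J_k$ be the projection on the $k$th Wiener chaos. For $0<v<T$, Mehler's formula gives

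$$\mathbb E[\Psi_T(\beta^1)\Psi_T(\beta^2)]=\sum_{k\ge0}\varrho^k\|J_k\Psi_T\|^2\ge\frac\varrho v\Big(\mathbb E\big[\operatorname{sign}(X^1_T)(\beta^1_T-\beta^1_{T-v})\big]\Big)^2 .$$

Let $T\to\infty$. By Lemma 3 and the Markov property, the last expectation tends to $c_v=\mathbb E[\operatorname{sign}(Y_v)\beta^1_v]$, where $Y$ is the stationary solution of the first equation. The variable $Y_0$ is independent of $\beta^1$ and has a Laplace density $p$. Since $|Y_v-Y_0-\sigma\beta_v^1|\le\ell v$ and $p$ is bounded, as $v\to0$,

$$c_v=\mathbb E[\operatorname{sign}(Y_0+\sigma\beta^1_v)\beta^1_v]+\mathcal O(v^{3/2})=2p(0)\sigma v+o(v).$$

Fixing a small $v$, we get $\mathbb E_{\pi_0}[\operatorname{sign}X^1\operatorname{sign}X^2]\ge\varrho c_v^2/v>0$. □

### Proof of Proposition 1

Every minimizer lies in $\mathcal C_0$, so $H_0\succ0$ makes $\theta^\star$ unique. Since $\nabla F_t\to\nabla f$ uniformly, $h_t=f(\theta_t)-f(\theta^\star)$ satisfies $h_{t+1}\le(1-\gamma_t)h_t+o(\gamma_t)$. Hence $\theta_t\to\theta^\star$ and $\nabla F_t(\theta_t)\to\nabla f(\theta^\star)$ almost surely. There are finitely many vertices, so $a_t\in\mathcal C_0$ for all large $t$.

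Normalize $\theta^\star=0$ and $H_0=I$. Let $\mathsf P$ be the orthogonal projection on the direction space of $\mathcal C_0$, so that $\mathsf P\nabla f(0)=0$. For large $t$, each step multiplies $(I-\mathsf P)\theta_t$ by $1-\gamma_t$. Because $K>1$, this component is $o(1/t)$.

Define $U$ and $\mathsf a$ from $\mathcal C_0$, and set $x_t=-\mathsf P\nabla F_t(\theta_t)/\mu_t$. Projecting the computation in Lemma 1 gives (3) and (4). At the finitely many times when $a_t\notin\mathcal C_0$, we replace $a_t$ in (3) by $\mathsf a(x_t)$ and absorb the difference in $r_t$. Since $K>0$, the convergence $\theta_t\to0$ is enough to give $r_t\to0$.

Lemmas 2–4 and equations (12) and (15) use only (3) and (4), so they remain valid. Equation (13) becomes

$$-\mu_tx_t=\mathsf P\nabla F_t(0)+(I+o(1))\mathsf P\theta_t+o(1/t).$$

This gives $|\theta_t|=\mathcal O(t^{-1/3})$ and (14). Finally, for large $t$,

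$$g_t/\mu_t=U(x_t)-\langle x_t,\theta_t\rangle+\langle\nabla F_t(\theta_t),(I-\mathsf P)\theta_t\rangle/\mu_t=U(x_t)+o(1),$$

which is (7). The rest of the proof of Theorem 2 is unchanged. □

### Proof of Proposition 2

The dual variable $x$ ranges over symmetric matrices of trace zero. We have $U(x)=\langle Y,\theta^\star\rangle$ with $Y=\lambda_{\max}(x)I-x$. Also $\mathsf a(x)=uu^\top$, where the unit vector $u$ spans the kernel of $Y$.

Let $y_2,\dots,y_m$ be the nonzero eigenvalues of $Y$. The Vandermonde factor in Weyl's integration formula for $x$ equals $\prod_jy_j\prod_{2\le i<j}|y_i-y_j|$. Lebesgue measure in $x$ is therefore proportional to $\det(Y')\,dY'\,du$, where $Y'\succ0$ is the restriction of $Y$ to $u^\perp$.

Let $\theta'$ be the compression of $\theta^\star$ to $u^\perp$. When $x$ has density proportional to $e^{-U}$, the density of $u$ is proportional to

$$\int_{Y'\succ0}\det(Y')\,e^{-\langle Y',\theta'\rangle}dY'\ \propto\ (\det\theta')^{-(m+2)/2},$$

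by the substitution $Y'\mapsto\theta'^{-1/2}Y'\theta'^{-1/2}$ in dimension $m-1$. The identity $\det\theta'=\det\theta^\star\cdot u^\top(\theta^\star)^{-1}u$ completes the proof. □
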